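\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qb}{\bar q}
\newcommand{\one}{\mathbf 1}

\title{How Far Shorthand Formulas for Diffusion Moments in Networks Can Be Extended}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A moment-based estimator needs the means of the outcomes. In the diffusion model of Banerjee et al.\ (2013), as studied by Stephan (2023a), an agent's mean outcome is the adoption rate $p$ times the probability that the information has reached her. Stephan gives ``shorthand formulas'' for this probability at the agent's first opportunity to be informed. They cover agents up to two links away from the injection points and, under conditions on the network, agents three links away. That paper ends by calling for formulas that permit longer time horizons. Here I determine, up to constant factors, how many indices such formulas need if they are to hold on all networks.

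By a formula I mean an expression built from the adjacency matrix and the injection points by arbitrary functions and by sums, products or other aggregates over agents. Stephan's formulas have two and three agent indices. Fix a distance $d\ge3$ and a transmission rate $q\in(0,1)$. To achieve error at most $\varepsilon\le1/2$ in all villages with at most $N\ge2d$ agents and degrees at most $\Delta\ge5$, the number of indices that is necessary and sufficient is of order
\[
\min\big\{N,\ (\Delta-1)^{d-2},\ \log(1/\varepsilon)\big\}.
\]
For exact formulas the implied constants are absolute. Thus no fixed number of indices covers the remaining agents at distance three, and the required number grows exponentially with the horizon until it is proportional to the village size. Exact covariances need a number of indices proportional to $N$ even on networks where Stephan's first formula gives every mean.

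Approximation behaves very differently. I give an explicit formula with $O(d^2\log d+d\log(1/\varepsilon))$ indices and relative error at most $\varepsilon$. This bound does not depend on the village size, the degrees or $q$, and it also holds after the agent's first opportunity.

Two strands of earlier work are close. The first concerns network reliability, whose exact evaluation is \#P-complete (Provan and Ball, 1983). Cancela and Petingi (2004) show that the version with paths of length at most $d$ is easy for $d=2$ and NP-hard for $d\ge3$. Beame et al.\ (2017) prove unconditional lower bounds for related probabilities in a different model, that of decision diagrams. These results do not bound the number of indices, since a formula may be arbitrarily long. Nor do they obstruct approximation, which for fixed $d$ is easy by simulation (Karp et al., 1989). Plug-in formulas appear as upper bounds in Gatterbauer and Suciu (2014), and Stephan (2023b) approximates the likelihood instead of the moments.

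The second strand supplies the methods. The formulas used here are those of the tensor language of Geerts and Reutter (2022), in which $k+1$ indices correspond to the $k$-dimensional Weisfeiler--Leman test. The lower bounds use the graphs of Cai et al.\ (1992) and the bijection argument of Hella (1996), as Dawar and Wilsenach (2020) do for the permanent. I compute exactly how these graphs affect diffusion and find that the effect vanishes at no $q\in(0,1)$. The approximate formula is a higher-order version of the bound of Gallot (1966) and Kounias (1968). Its analysis starts from the one-sided approximations of Bazzi (2009) and Razborov (2009), and it weights paths by their chance of being the first successful one, in the spirit of Lovett et al.\ (2021). The additional steps make the error uniform in $q$ and turn the approximation into a formula. I know of no earlier determination of the number of indices for either problem.

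Section 2 states the model. Section 3 defines formulas and constructs the villages behind the lower bounds. Sections 4 and 5 treat exact and approximate formulas, Section 6 draws consequences for estimation, and Section 7 concludes. All proofs are in the Appendix.

\section{The Model}

A village is an undirected network with adjacency matrix $(g_{ij})$ and a set of information injection points (IPs). Let $S_{is}$ indicate that agent $i$ is informed after exchange $s$, so that $S_{i0}$ indicates the IPs. Let $Y_{it}$ be her participation status in period $t$. Throughout, $p,q\in(0,1)$ and $\qb=1-q$.

\medskip
\textbf{Assumption 1:} Observation. Villages are independent. The network, the IPs and participation are observed.

\medskip
\textbf{Assumption 2:} Transmission. Each ordered pair of linked agents $(j,i)$ and each exchange $s$ carry a Bernoulli($q$) variable $I_{ji,s}$, and these variables are independent. We have $S_{is}=1$ exactly when $S_{i(s-1)}=1$ or $S_{j(s-1)}I_{ji,s}=1$ for some neighbour $j$.

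\medskip
\textbf{Assumption 3:} Participation. An agent decides once, in the period after she is informed. She then participates with probability $p$, independently of the transmissions and of the other decisions.

\medskip\noindent
The reception probability is $r_{id}=P(S_{id}=1)$, and $E[Y_{i(d+1)}]=p\,r_{id}$. An agent's \emph{distance} is her distance from the nearest IP. If it equals $d$, exchange $d$ is her first opportunity to be informed. Stephan's horizon $T=4$ corresponds to $d\le3$.

\section{Shorthand Formulas}

\subsection{Definition}

A \emph{$k$-index formula} uses at most $k\ge1$ index symbols, which range over the agents of a village. It is obtained from finitely many applications of three rules.
\begin{enumerate}
\item[(F1)] Constants, $g_{xy}$, $S_{x0}$ and $\one\{x=y\}$ are formulas.
\item[(F2)] Any real function of finitely many formulas is a formula.
\item[(F3)] Any real function of the multiset of values that a formula takes, as one index runs over all agents, is a formula.
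\end{enumerate}
Rule (F3) includes sums, products and maxima. An index that is not aggregated is \emph{free}. Symbols may be reused, and all functions may depend on the parameters. What a formula cannot use is the arbitrary numbering of the agents.

With $\bar r_{j0}=S_{j0}$, the formulas in Theorems 1 and 2 of Stephan (2023a) are
\begin{equation}\label{rec}
\bar r_{is}=1-\prod_j\big(1-q\,g_{ji}\,\bar r_{j(s-1)}\big)
\end{equation}
and
\[
1-\prod_j\Big(1-\bar r_{j1}\Big(1-\prod_l(1-q^2g_{jl}g_{li})\Big)\Big).
\]
The first needs two indices however often it is iterated, and the second needs three. Checking whether a given subgraph of bounded size occurs around an agent, and choosing an expression accordingly, also takes a bounded number of indices.

For given $q$, let $K_d(N,\Delta,\varepsilon)$ be the smallest $k$ for which some $k$-index formula $\varphi$ satisfies $|\varphi_i-r_{id}|\le\varepsilon$ for every agent $i$ at distance $d$ in every village with at most $N$ agents and degrees at most $\Delta$. The formula may depend on $d,N,\Delta,\varepsilon$ and $q$.

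\subsection{Two Villages That Short Formulas Cannot Distinguish}\label{constr}

I use the following consequence of Bollob\'as (1988). There is a constant $\eta\in(0,1]$ such that, for every even $n\ge4$, some simple 3-regular graph $H$ on $n$ vertices has at least $\eta|J|$ edges leaving each set $J$ of at most $n/2$ vertices. In particular, $H$ is connected. Write $E(v)$ for the three edges at a vertex $v$.

Fix a vertex $v_0$. For $b\in\{0,1\}$, put $b_{v_0}=b$ and $b_v=0$ for $v\ne v_0$. The village $G_b$ has three parts.
\begin{itemize}
\item Each edge $e$ of $H$ gives two agents $(e,0)$ and $(e,1)$. Each of them is linked to an IP of her own.
\item Each vertex $v$ gives a \emph{cell} of four agents $(v,a)$, where $a\in\{0,1\}^{E(v)}$ and $\sum_ea_e\equiv b_v\pmod 2$. Agent $(v,a)$ is linked to $(e,a_e)$ for each $e\in E(v)$.
\item The remaining agents form a tree with root $i$ and all leaves at depth $d-3$. Each cell is assigned to a leaf, to which its four agents are linked, and every leaf receives a cell. The tree and the assignment do not depend on $b$.
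\end{itemize}
Agent $i$ has distance $d$. For $d=3$ the tree consists of $i$ alone, as in village graph 1.

\begin{figure}[ht]
\centering
\caption{Village Graph 1. One cell with $b_v=0$ and $E(v)=\{e,f,h\}$, for $d=3$.}
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=7mm,font=\scriptsize}]
\foreach \n/\lab/\y in {e0/{e,0}/2.25,e1/{e,1}/1.35,f0/{f,0}/0.45,f1/{f,1}/-0.45,h0/{h,0}/-1.35,h1/{h,1}/-2.25}{
\node (p\n) at (0,\y) {IP}; \node (\n) at (1.7,\y) {$\lab$}; \draw[dashed] (p\n)--(\n);}
\node (i) at (7.5,0) {$i$};
\foreach \a/\b/\c/\y in {0/0/0/1.8,0/1/1/0.6,1/0/1/-0.6,1/1/0/-1.8}{
\node (m\a\b\c) at (5.2,\y) {\a\b\c};
\draw[dashed] (m\a\b\c)--(e\a) (m\a\b\c)--(f\b) (m\a\b\c)--(h\c) (m\a\b\c)--(i);}
\end{tikzpicture}
\end{figure}

A variant $G_b'$ serves for covariances. Keep only the agents $(e,x)$ and $(v,a)$. Replace each link between $(v,a)$ and $(e,a_e)$ by a path through a new agent $(v,a,e)$, who is linked to an IP of her own. Then link an agent $i$ to all $(e,x)$ and an agent $j$ to all $(v,a)$. This village has $31n+2$ agents, and both $i$ and $j$ have distance three.

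\begin{lemma}\label{same}
Let $6k<\eta n$. A $k$-index formula takes the same value in $G_0$ and $G_1$ when its free indices, if any, are set to $i$. The same holds for $G_0'$ and $G_1'$ when each free index is set to $i$ or $j$.
\end{lemma}

\begin{lemma}\label{gap}
If the tree has $h$ links, then $r_{id}(G_1)-r_{id}(G_0)=2\gamma$, where
\[
\gamma=q^h\Big(\sqrt2\,q^{11/2}\,\qb^{\,9/2}\,(1-q^2\qb)\Big)^n\ \ge\ q^h(q\qb)^{6n}.
\]
\end{lemma}

\section{Exact Formulas}

\subsection{Information Reception Probabilities}

\begin{theorem}\label{exact}
Let $q\in(0,1)$, $d\ge3$, $\Delta\ge5$ and $N\ge2d$, and put $M=\min\{N,(\Delta-1)^{d-2}\}$. Then
\[
\frac{\eta}{288}\,M\ \le\ K_d(N,\Delta,0)\ \le\ 3M .
\]
\end{theorem}

The upper bound treats the first two exchanges in closed form and enumerates the scenarios of all later ones. The theorem says that, measured in indices, this is the best possible strategy up to a constant factor. The restriction to first opportunities does not improve the order, because the upper bound holds without it.

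\subsection{Within-Village Correlation}

Call a village \emph{tree-like} if, for each agent, her shortest paths to the set of IPs together form a tree. Recursion \eqref{rec} then gives all first-opportunity means exactly. Efficient weighting and model-based standard errors also require the covariances, and these can remain out of reach.

\begin{theorem}\label{cov}
There is an absolute constant $c>0$ with the following property for all $p,q\in(0,1)$. A formula that equals $\mathrm{Cov}(Y_{i4},Y_{j4})$ for all pairs of agents at distance three, in all tree-like villages with at most $N$ agents, has at least $cN$ indices.
\end{theorem}

\section{Approximate Formulas}

\subsection{A Formula for Every Network and Horizon}

A \emph{transmission} is a triple $e=(j,l,s)$ with $g_{jl}=1$ and $1\le s\le d$. Write $X_e=I_{jl,s}$, and $X_U=\prod_{e\in U}X_e$ for a set $U$ of transmissions. A \emph{route} to $i$ is a set
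\[
\{(j_0,j_1,s_1),\dots,(j_{h-1},j_h,s_h)\}
\]
of transmissions with $j_0$ an IP, $j_h=i$ and $s_1<\dots<s_h$. The empty set is a route if $i$ is an IP. Thus $S_{id}=1$ exactly when $X_\pi=1$ for some route $\pi$.

Let $\mathcal U_m$ consist of the sets that contain a route to $i$ and have at most $m$ transmissions in each exchange. Define a vector and a matrix indexed by $\mathcal U_m$ through
\[
\mu_U=q^{|U|},\qquad \Sigma_{UU'}=q^{|U\cup U'|},
\]
and put
\begin{equation}\label{proj}
r_{id}^{(m)}=\mu'\,\Sigma^{+}\mu ,
\end{equation}
where $\Sigma^+$ is the Moore--Penrose inverse. The value is zero if $\mathcal U_m$ is empty. This is the uncentred population $R^2$ from regressing the constant one on the variables $X_U$.

\begin{theorem}\label{upper}
Let $d,m\ge1$ and $\tau=\min\{\qb,1/2\}$. For every village, every agent and every $q\in(0,1)$,
\[
\Big(1-(1024\,d)^d\,\tau^{m/4}\Big)\,r_{id}\ \le\ r_{id}^{(m)}\ \le\ r_{id}.
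\]
For each $N$, the quantity $r^{(m)}_{id}$ is given on all villages with at most $N$ agents by one formula with $4dm+1$ indices. It can be evaluated with $N^{O(dm)}$ arithmetic operations.
\end{theorem}

\subsection{The Optimal Number of Indices}

For a fixed horizon, the error in Theorem \ref{upper} falls exponentially in the number of indices. Lemma \ref{gap} shows that no formula converges faster than exponentially. Combining the bounds gives the following.

\begin{theorem}\label{law}
Let $d\ge3$ and $q\in(0,1)$. There are constants $c_{d,q},C_d>0$ such that, for all $\Delta\ge5$, $N\ge2d$ and $0<\varepsilon\le1/2$,
\[
c_{d,q}\ \le\ \frac{K_d(N,\Delta,\varepsilon)}{\min\{N,\ (\Delta-1)^{d-2},\ \log(1/\varepsilon)\}}\ \le\ C_d .
\]
\end{theorem}

\section{Consequences for the Two Estimators}

Let $T=4$, and let $Z_j$ be agent $j$'s outcome in the first period in which she can participate. Suppose that all sampled villages have the same network, with $N$ agents, all within distance three, of whom $N_2$ are not IPs. A formula $\varphi_j(\tilde q)$ is used in place of every reception probability. The population objectives of Stephan's non-aggregated and two-moment estimators are then
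\begin{align*}
Q_{na}(\tilde p,\tilde q)&=\frac1N\sum_jE\big[(Z_j-\tilde p\,\varphi_j(\tilde q))^2\big],\\
Q_{2m}(\tilde p,\tilde q)&=(p-\tilde p)^2+\Big(\frac1{N_2}\sum_{j:\,S_{j0}=0}\big(E[Z_j]-\tilde p\,\varphi_j(\tilde q)\big)\Big)^2 .
\end{align*}

\begin{theorem}\label{est}
Let $k\ge2$, let $n$ be the smallest even number above $6k/\eta$, and take $G_0,G_1$ with $d=3$. Fix the true values $p,q\in(0,1)$. Suppose that $\varphi(\tilde q)$ has at most $k$ indices for each $\tilde q$.
\begin{enumerate}
\item[(i)] Let $w_j$ and $\kappa$ be $k$-index formulas, the latter without free index. If $\sum_jw_jZ_j-\kappa$ has mean zero in both villages, then $w_i=0$.
\item[(ii)] If $\varphi_i(q)\ne0$, then $(p,q)$ fails to minimise $Q_{na}$ in at least one of the two villages.
\item[(iii)] There is $q^*<1$ with $q^*-q\ge(q\qb)^{6n}/(76n^2)$ such that $Q_{2m}$ is the same function for $G_1$ with parameters $(p,q)$ as for $G_0$ with parameters $(p,q^*)$.
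\end{enumerate}
\end{theorem}

Stephan discards the agents to whom neither of her formulas applies. By (i), every exact linear moment condition in the $Z_j$ with boundedly many indices must also discard agents in some villages. By (iii), a minimiser of $Q_{2m}$ misses the true diffusion rate by at least $(q^*-q)/2$ in one of the two cases. With $V$ villages, keeping all agents and holding this bias below $V^{-1/2}$ on all networks therefore takes at least of order $\log V$ indices. By Theorem \ref{upper}, that order suffices to put every mean within $1/V$ of its true value.

\section{Conclusion}

Exact shorthand formulas with a bounded number of indices cannot cover all networks beyond distance two. Approximate ones exist at every horizon. For a fixed horizon and transmission rate, formula \eqref{proj} uses the optimal number of indices up to a constant factor when village sizes and degrees are unrestricted.

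The lower bounds are worst-case statements about formulas for unconditional means and covariances. They do not restrict simulated moments or other moment conditions that involve products of outcomes. The constants are far from tight, and I do not claim that \eqref{proj} is faster than simulation. The optimal dependence on $d$ is settled for exact formulas but remains open for approximate ones.

\section{Appendix - Proofs}

\subsection{Proof of Lemma \ref{same}}

This is the argument of Cai et al.\ (1992) in the form of Hella (1996). It applies to both pairs of villages, which I write as $G_0,G_1$.

Give each agent a \emph{footprint}. It is $\{e\}$ for $(e,x)$ and $E(v)$ for $(v,a)$ and $(v,a,e)$. An IP has the footprint of her neighbour, and all other agents have the empty footprint.

Let $F$ be a set of at most $3k$ edges. If all components of $H-F$ had at most $n/2$ vertices, summing their boundaries would give $\eta n\le2|F|\le6k$. Hence $H-F$ has a unique component $L(F)$ with more than $n/2$ vertices. If $F'\subseteq F$, then $L(F)\subseteq L(F')$.

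The construction defines a village $G[\mathbf b]$ for every parity vector $\mathbf b=(b_v)$. Let $z$ be a binary vector indexed by the edges, and put $(\partial z)_v=\sum_{e\in E(v)}z_e$, with all additions modulo two. Let $T_z$ replace $(e,x)$ by $(e,x+z_e)$ and every coordinate $a_e$ by $a_e+z_e$. IPs move with their neighbours, and agents with empty footprint stay fixed. Then $T_z$ is an isomorphism from $G_0$ to $G[\partial z]$. The image of an agent depends only on the coordinates of $z$ in her footprint.

Let $\mathbf u$ assign agents of $G_0$ to at most $k$ indices, and let $F$ be the union of their footprints. Call $\mathbf u$ \emph{matched} to an assignment $\mathbf u'$ in $G_1$ if there are $z$ and $v\in L(F)$ with
\[
T_z\mathbf u=\mathbf u',\qquad \partial z=\one_{v_0}+\one_v .
\]
Matched assignments remain matched when an index is dropped. I show by induction on the formula that its values at matched assignments agree.

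For (F1), note that $G[\partial z]$ and $G_1$ coincide once the agents with footprint $E(v)$ are deleted. No such agent occurs in $\mathbf u$, because $v$ is not isolated in $H-F$. Rule (F2) clearly preserves agreement.

For (F3), drop the aggregated index, so that at most $k-1$ indices are assigned. Consider the agents with a given footprint $D$. Choose $v'\in L(F\cup D)\subseteq L(F)$ and a path from $v$ to $v'$ in $H-F$. Add the indicator of this path to $z$ to obtain $z'$. Then $T_{z'}\mathbf u=\mathbf u'$ and $\partial z'=\one_{v_0}+\one_{v'}$. Since $D\ne E(v')$, the map $T_{z'}$ is a bijection between the agents with footprint $D$ in $G_0$ and in $G_1$. For each such agent $y$, the assignments $(\mathbf u,y)$ and $(\mathbf u',T_{z'}y)$ are matched. Taking all $D$ together, the induction hypothesis shows that the two multisets in (F3) are equal.

The assignments in the lemma are matched, with $z=0$ and $v=v_0$. \qed

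\subsection{Proof of Lemma \ref{gap}}

I first derive an identity that is also used for Theorem \ref{cov}. Let $\xi_{e,x}$ be independent Bernoulli($q$) variables and let $\psi$ be a function on $\{0,1,2,3\}$. For a vertex $v$ and a set $C$ of vertices put
\[
W_v^{b}=\prod_{a:\ \sum_ea_e\equiv b}\psi\Big(\sum_{e\in E(v)}\xi_{e,a_e}\Big),\qquad
\Phi_b(C)=E\prod_{v\in C}W_v^{b_v}.
\]
Write $W_v^b=A_v+(-1)^bB_v$ and $\sigma_e=\xi_{e,0}-\xi_{e,1}$. For $e\in E(v)$, swapping $\xi_{e,0}$ and $\xi_{e,1}$ interchanges $W_v^0$ and $W_v^1$. It therefore fixes $A_v$ and changes the sign of $B_v$. In particular, $B_v=0$ if $\sigma_e=0$ for some $e\in E(v)$.

Otherwise each $e\in E(v)$ has exactly one $x_e$ with $\xi_{e,x_e}=1$, and $\sigma_e=(-1)^{x_e}$. The four arguments of $\psi$ in $W_v^b$ are $3,1,1,1$ if $\sum_ex_e\equiv b$, and $0,2,2,2$ if not. In all cases,
\[
B_v=\beta\prod_{e\in E(v)}\sigma_e,\qquad 2\beta=\psi(3)\psi(1)^3-\psi(0)\psi(2)^3 .
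\]
Expanding the product gives
\[
\Phi_b(C)=\sum_{J\subseteq C}(-1)^{\sum_{v\in J}b_v}\,E\Big[\prod_{v\in J}B_v\prod_{v\in C\setminus J}A_v\Big].
\]
If $0<|J|<n$, some edge has exactly one endpoint in $J$. The swap at this edge preserves the distribution and changes the sign of the integrand, so the term is zero. The term $J=\emptyset$ does not depend on $b$. If $|J|=n$, each of the $3n/2$ edges contributes $E[\sigma_e^2]=2q\qb$. Hence
\begin{equation}\label{diff}
\Phi_0(C)-\Phi_1(C)=2\beta^n(2q\qb)^{3n/2}\,\one\{|C|=n\}.
\end{equation}
If $\psi(s)=\alpha y^s(1+cz^s)$, direct multiplication gives
\begin{equation}\label{beta}
2\beta=-\alpha^4y^6\,c\,(1-z)^3(1-c^2z^3).
\end{equation}

Now consider $G_b$. To reach $i$ in $d$ exchanges, the information must follow a shortest path without delay. Let $\xi_{e,x}$ be the status of $(e,x)$ after the first exchange. Given these statuses, the cell agents act independently. One with $s$ informed neighbours fails to deliver the information to her leaf in exchange three with probability
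\begin{equation}\label{psi}
\psi(s)=1-q(1-\qb^{\,s})=\qb+q\,\qb^{\,s}.
\end{equation}
Let $C$ be the set of cells whose leaf is joined to $i$ by successful transmissions in exchanges $4,\dots,d$. This set is independent of the first three exchanges, has the same law in both villages, and contains all cells with probability $q^h$. Moreover, $1-r_{id}(G_b)=E[\Phi_b(C)]$.

With $\alpha=z=\qb$, $y=1$ and $c=q/\qb$, equation \eqref{beta} gives $2\beta=-q^4\qb^{\,3}(1-q^2\qb)$. Since $n$ is even, \eqref{diff} yields the stated value of $\gamma$. The inequality follows from $q^2\qb\le4/27$ and $\sqrt2\cdot23/27>1$. \qed

\subsection{Proof of Theorem \ref{exact}}

\emph{Lower bound.} Let $n$ be even with $4\le n\le M/24$. I first choose the tree so that the villages are admissible. Assign at most $\lambda=\lfloor(\Delta-1)/4\rfloor\ge(\Delta-1)/7$ cells to each leaf. This takes $\ell=\lceil n/\lambda\rceil\le(\Delta-1)^{d-3}$ leaves. For $s=0,\dots,d-3$, place $\lceil\ell/(\Delta-1)^s\rceil$ agents at height $s$, each with at most $\Delta-1$ children. The tree has at most $2n+d$ agents, so each village has at most $12n+d\le N$. The agents $(e,x)$ have degree five, the cell agents degree four, and the tree agents degree at most $\Delta$.

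By Lemmas \ref{same} and \ref{gap}, a formula with $6k<\eta n$ errs by at least $\gamma$ in one of the two villages. Thus
\begin{equation}\label{low}
K_d(N,\Delta,\varepsilon)\ge\eta n/6\qquad\text{whenever}\qquad \varepsilon<q^{2n+d}(q\qb)^{6n}.
\end{equation}
If $M\ge96$, take $\varepsilon=0$ and the largest admissible $n$, which is at least $M/48$. If $M<96$, the bound follows from $K_d\ge1$.

\emph{Upper bound.} The statuses $S_{y1}$ are independent across agents, with means
\[
\rho_y=1-(1-S_{y0})\prod_x(1-q\,g_{xy}S_{x0}).
\]
Hence the probability that nobody in a set $B$ is informed after two exchanges is
\[
\Psi(B)=\prod_y\Big(1-\rho_y+\rho_y\,\one\{y\notin B\}\,\qb^{\,\sum_{l\in B}g_{yl}}\Big).
\]
At most $2(\Delta-1)^{d-2}$ agents, and therefore at most $2M$, lie within $d-2$ links of $i$.

Take any list of $2M$ agents that starts with $i$, repetitions allowed. Let $B$ be the random set consisting of $i$ and of the listed agents from whom the information would reach $i$ in exchanges $3,\dots,d$ through listed agents only. It is independent of the first two exchanges. So $1-E[\Psi(B)]\le r_{id}$, with equality if the list contains everybody within $d-2$ links of $i$.

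The law of $B$, as a set of positions in the list, is a function of the links and equalities among the listed agents. Each $\Psi(B)$ needs two further indices. Maximising $1-E[\Psi(B)]$ over all lists thus gives an exact formula with $2M+2\le3M$ indices. \qed

\subsection{Proof of Theorem \ref{cov}}

In $G_b'$, each agent $(v,a,e)$ has her own IP and is linked to exactly one neighbour of $i$ and one neighbour of $j$. The village is therefore tree-like. Each $(e,x)$ has four such neighbours and each $(v,a)$ has three, so $r_{i3}$ and $r_{j3}$ do not depend on $b$. Furthermore,
\[
\mathrm{Cov}(Y_{i4},Y_{j4})=p^2\Big(P(S_{i3}=S_{j3}=0)-(1-r_{i3})(1-r_{j3})\Big).
\]
Let $\xi_{e,x}$ and $\zeta_{v,a}$ be the transmission variables of exchange three from $(e,x)$ to $i$ and from $(v,a)$ to $j$. Given these, the agents $(v,a,e)$ act independently. The information reaches neither $i$ nor $j$ through $(v,a,e)$ with probability $\psi(\xi_{e,a_e}+\zeta_{v,a})$, where $\psi$ is given by \eqref{psi}.

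Integrating out the $\zeta_{v,a}$ shows that $P(S_{i3}=S_{j3}=0)$ equals $\Phi_b$ of the full vertex set, with $\psi$ replaced by
\[
\tilde\psi(s)=\qb\,\psi(1)^s+q\,\psi(2)^s\psi(1)^{3-s}.
\]
This has the form required for \eqref{beta}, with $\alpha=\qb$, $y=\psi(1)$, $c=q\psi(1)^3/\qb$ and $z=\psi(2)/\psi(1)<1$. Since $\psi(1)=1-q^2$ and $\psi(2)=\qb(1+q\qb)$,
\[
c^2z^3=q^2\qb\,(1-q^2)^3(1+q\qb)^3\le\tfrac4{27}\big(\tfrac54\big)^3<1 .
\]
So $\beta\ne0$, and by \eqref{diff} the covariances in $G_0'$ and $G_1'$ differ. Lemma \ref{same} forces $k\ge\eta n/6$ for every even $n\ge4$ with $31n+2\le N$. For bounded $N$ the claim follows from $k\ge1$. \qed

\subsection{Proof of Theorem \ref{upper}}

\emph{Step 1: reduction to least squares.} Write $S=S_{id}$ and $\|f\|^2=E[f^2]$. Let $\Pi$ be the orthogonal projection on the span $\mathcal L$ of the $X_U$ with $U\in\mathcal U_m$. We have $SX_U=X_U$, so $\mu_U=E[SX_U]$, and $\Sigma$ is the Gram matrix of the $X_U$. Hence $r^{(m)}_{id}=\|\Pi S\|^2$ and
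\begin{equation}\label{ls}
r_{id}-r^{(m)}_{id}=\min_{f\in\mathcal L}\|S-f\|^2\ge0 .
\end{equation}

\emph{Step 2: a candidate.} Order the routes arbitrarily. Let $h_\pi$ be the indicator that $X_{\pi'\setminus\pi}=0$ for all routes $\pi'$ before $\pi$. It is a non-increasing function of the variables outside $\pi$. The product $X_\pi h_\pi$ indicates that $\pi$ is the first successful route, so $S=\sum_\pi X_\pi h_\pi$.

The functions $\chi_B=\prod_{e\in B}\big((X_e-q)/\sqrt{q\qb}\big)$ form an orthonormal basis. Write $\hat f(B)=E[f\chi_B]$. Let $B_s$ be the part of $B$ in exchange $s$, and call $\max_s|B_s|$ the \emph{width} of $B$. Let $u_\pi$ be the part of the expansion of $h_\pi$ on sets of width at least $m$. A route has at most one transmission per exchange, so $X_\pi(h_\pi-u_\pi)\in\mathcal L$. By \eqref{ls}, it suffices to bound $\|R\|^2$ for
\[
R=\sum_\pi X_\pi u_\pi .
\]

\emph{Step 3: wide sets carry little weight.} Fix all variables outside exchange $s$. Each route has at most one transmission in this exchange. So $h_\pi$ becomes either zero or $\prod_{e\in D}(1-X_e)$ for some set $D$, of size $l$ say. Since $1-X_e=\qb-\sqrt{q\qb}\,\chi_{\{e\}}$, the squared coefficients of this product on sets of size at least $j$ sum to
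\[
\qb^{\,l}\,P\big(\mathrm{Bin}(l,q)\ge j\big).
\]
This is at most $\qb^{\,j}$, because it vanishes for $l<j$. By Markov's inequality it is also at most $\qb^{\,l}(1+q)^l2^{-j}\le2^{-j}$. Averaging over the fixed variables and applying Parseval's identity gives $\sum_{|B_s|\ge j}\hat h_\pi(B)^2\le\tau^j$. Therefore
\begin{equation}\label{tail}
\sum_{\mathrm{width}(B)\ge j}\hat h_\pi(B)^2\le d\,\tau^j .
\end{equation}

\emph{Step 4: weights for the routes.} Define $q'$ by $(1-q')^4=\qb$, so that $q'\le q\le4q'$. Let $w_\pi$ be the mean of $h_\pi$ at transmission rate $q'$. A configuration with rate $q$ is the coordinatewise maximum of four independent configurations with rate $q'$. If $h_\pi$ equals one at the maximum, it equals one at all four. Thus
\begin{equation}\label{four}
\sum_B\hat h_\pi(B)^2=E[h_\pi]\le w_\pi^4 .
\end{equation}
For a set $A$ of transmissions put $\theta_A=\sum_{\pi\supseteq A}(q')^{|\pi\setminus A|}w_\pi$. At rate $q'$, and given $X_A=1$, this is the probability that there is a successful route and that the first one contains $A$. Hence $\theta_A\le1$. Also $\theta_\emptyset$ is the reception probability at rate $q'$, which is at most $r_{id}$. Consequently
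\begin{equation}\label{theta}
\sum_A(q')^{|A|}\theta_A^2\le\sum_A(q')^{|A|}\theta_A=\sum_\pi2^{|\pi|}(q')^{|\pi|}w_\pi\le2^d\,r_{id}.
\end{equation}

\emph{Step 5: the error of one route.} Put $\nu(B)=\prod_{s=1}^d(1+|B_s|)$, and define a norm by $\|f\|_\nu^2=\sum_B\nu(B)\hat f(B)^2$. The Cauchy--Schwarz inequality, \eqref{four} and \eqref{tail} give
\[
\|u_\pi\|_\nu^2\le w_\pi^2\,\delta^2,\qquad\text{where}\quad \delta^4=d\sum_{j\ge m}(1+j)^{2d}\tau^j .
\]
For $j\ge m$ we have $\tau^j\le\tau^{m/2}2^{-j/2}$. Also $(1+j)^{2d}\le(2d)!\binom{j+2d}{2d}$. It follows that
\[
\delta^4\le d\,(2d)!\,(1-2^{-1/2})^{-(2d+1)}\,\tau^{m/2}\le(16d)^{2d}\,\tau^{m/2}.
\]

\emph{Step 6: summing over routes.} Expand $X_\pi=\sum_{A\subseteq\pi}q^{|\pi\setminus A|}(q\qb)^{|A|/2}\chi_A$. Then
\[
R=\sum_A(q\qb)^{|A|/2}\chi_A\,f_A,\qquad f_A=\sum_{\pi\supseteq A}q^{|\pi\setminus A|}u_\pi ,
\]
where $A$ runs over sets of width at most one. By Step 5 and $q\le4q'$,
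\[
\|f_A\|_\nu\le4^{d-|A|}\,\delta\,\theta_A .
\]
The function $f_A$ does not involve the variables in $A$, so
\[
\hat R(B)=\sum_{A\subseteq B}(q\qb)^{|A|/2}\hat f_A(B\setminus A).
\]
This sum has at most $\nu(B)$ terms, and $\nu(B)\le2^d\nu(B\setminus A)$ for each of them. The Cauchy--Schwarz inequality and \eqref{theta} now give
\[
\|R\|^2\le2^d\sum_Aq^{|A|}\|f_A\|_\nu^2\le32^d\delta^2\sum_A(q')^{|A|}\theta_A^2\le64^d\delta^2\,r_{id}\le(1024\,d)^d\,\tau^{m/4}\,r_{id}.
\]

\emph{Step 7: counting indices.} The ordering of the routes was used only in the analysis. To write \eqref{proj} as a formula, let a tuple $\mathbf x$ of $2dm$ agents list $m$ sender--receiver pairs for each exchange. Ignoring unlinked pairs, it describes a set $U(\mathbf x)$ of transmissions. Every member of $\mathcal U_m$ arises in this way.

Index $\mu$ and $\Sigma$ by tuples, with zero entries for tuples that contain no route to $i$. This only repeats regressors or adds zero regressors, so $\mu'\Sigma^+\mu$ is unchanged. The entries $\mu_{\mathbf x}$ and $\Sigma_{\mathbf x\mathbf y}$ are functions of the expressions (F1) in the indices $i,\mathbf x,\mathbf y$. Alternating the roles of $\mathbf x$ and $\mathbf y$ shows that each $\mu'\Sigma^h\mu$ is a formula with $4dm+1$ indices.

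There are at most $L=N^{2dm}$ tuples. The numbers $\mu'\Sigma^h\mu$ are the moments of a measure with at most $L$ atoms, which gives each eigenvalue $\lambda$ the squared length of the projection of $\mu$ on its eigenspace. By the Vandermonde determinant, the moments with $0\le h<2L$ determine this measure. They therefore determine $\mu'\Sigma^+\mu$, which is the integral of $1/\lambda$ over $\lambda>0$. So \eqref{proj} is a formula by (F2). Evaluating it amounts to setting up and solving a linear system with at most $L$ unknowns. \qed

\subsection{Proof of Theorem \ref{law}}

For the upper bound, apply Theorem \ref{upper} with
\[
m=\big\lceil4d\log_2(1024d)+4\log_2(1/\varepsilon)\big\rceil ,
\]
and take the better of this formula and the exact one from Theorem \ref{exact}.

For the lower bound, let $M_\varepsilon$ be the minimum in the statement and put $A=(d+8)\log(1/(q\qb))$. Let $n$ be the largest even number not exceeding $M_\varepsilon/\max\{24,2A\}$. If $n\ge4$, then
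\[
q^{2n+d}(q\qb)^{6n}\ge e^{-An}\ge\sqrt\varepsilon>\varepsilon ,
\]
and \eqref{low} gives the claim. Otherwise $M_\varepsilon$ is bounded in terms of $d$ and $q$, and $K_d\ge1$ suffices. \qed

\subsection{Proof of Theorem \ref{est}}

(i) In both villages, $E[Z_j]$ equals $p$, $pq$ and $p(1-(1-q^2)^3)$ for agents at distance zero, one and two. The indicators of these distances are two-index formulas, and $i$ is the only other agent. By Lemma \ref{same}, the quantities $\sum_{j\ne i}w_jE[Z_j]$, $\kappa$ and $w_i$ agree in $G_0$ and $G_1$. Subtracting the two moment conditions and using Lemma \ref{gap} gives $2p\gamma w_i=0$.

(ii) At $(p,q)$, the derivative of $Q_{na}$ with respect to $\tilde p$ is a non-zero multiple of the mean of $\sum_j\varphi_j(q)Z_j-p\sum_j\varphi_j(q)^2$. By (i), it cannot vanish in both villages.

(iii) Let $R_b(q)$ be the sum of the first-opportunity reception probabilities of the $N_2=7n+1$ non-IPs in $G_b$. Then $R_1(q)=R_0(q)+2\gamma<N_2=R_0(1)$. By continuity, there is $q^*\in(q,1)$ with $R_0(q^*)=R_1(q)$.

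Each summand of $R_0$ is the probability of an event that involves at most one transmission on each of the $19n$ links. So $R_0$ has Lipschitz constant at most $19nN_2\le152n^2$. This gives
\[
q^*-q\ge\frac{\gamma}{76n^2}\ge\frac{(q\qb)^{6n}}{76n^2}.
\]
Finally, $Q_{2m}$ is determined by $p$, $N_2$, the value of $R_b$ at the true rate, and the function $\tilde q\mapsto\sum_{j:\,S_{j0}=0}\varphi_j(\tilde q)$. The last of these is the same in both villages by Lemma \ref{same}. \qed

\section{Bibliography}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Banerjee, A., A. G. Chandrasekhar, E. Duflo, and M. O. Jackson (2013). The diffusion of microfinance. \emph{Science} 341, 1236498.
\item Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. \emph{SIAM Journal on Computing} 38, 2220--2272.
\item Beame, P., J. Li, S. Roy, and D. Suciu (2017). Exact model counting of query expressions: Limitations of propositional methods. \emph{ACM Transactions on Database Systems} 42(1).
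\item Bollob\'as, B. (1988). The isoperimetric number of random regular graphs. \emph{European Journal of Combinatorics} 9, 241--244.
\item Cai, J.-Y., M. F\"urer, and N. Immerman (1992). An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 389--410.
\item Cancela, H. and L. Petingi (2004). Reliability of communication networks with delay constraints: Computational complexity and complete topologies. \emph{International Journal of Mathematics and Mathematical Sciences} 2004(29), 1551--1562.
\item Dawar, A. and G. Wilsenach (2020). Symmetric arithmetic circuits. arXiv:2002.06451.
\item Gallot, S. (1966). A bound for the maximum of a number of random variables. \emph{Journal of Applied Probability} 3, 556--558.
\item Gatterbauer, W. and D. Suciu (2014). Oblivious bounds on the probability of Boolean functions. \emph{ACM Transactions on Database Systems} 39(1).
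\item Geerts, F. and J. L. Reutter (2022). Expressiveness and approximation properties of graph neural networks. \emph{ICLR}. arXiv:2204.04661.
\item Hella, L. (1996). Logical hierarchies in PTIME. \emph{Information and Computation} 129, 1--19.
\item Karp, R. M., M. Luby, and N. Madras (1989). Monte-Carlo approximation algorithms for enumeration problems. \emph{Journal of Algorithms} 10, 429--448.
\item Kounias, E. G. (1968). Bounds for the probability of a union, with applications. \emph{Annals of Mathematical Statistics} 39, 2154--2158.
\item Lovett, S., K. Wu, and J. Zhang (2021). Decision list compression by mild random restrictions. \emph{Journal of the ACM} 68(6).
\item Provan, J. S. and M. O. Ball (1983). The complexity of counting cuts and of computing the probability that a graph is connected. \emph{SIAM Journal on Computing} 12, 777--788.
\item Razborov, A. (2009). A simple proof of Bazzi's theorem. \emph{ACM Transactions on Computation Theory} 1(1).
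\item Stephan, L. S. S. (2023a). Moment-based estimation of diffusion and adoption parameters in networks. arXiv:2309.01489.
\item Stephan, L. S. S. (2023b). A trimming estimator for the latent-diffusion-observed-adoption model. arXiv:2309.01471.
\end{list}

\end{document}
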